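# Sharp Limits on the Convergence of a Relative-Error Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximate alternating direction method of multipliers (ADMM) of Eckstein and Yao whose relative error criterion uses an auxiliary sequence. For every penalty parameter and every tolerance in $(0,1)$, we construct $\ell_1$-regularized problems, with identity constraint matrix, that show the limits of its convergence theory.

First, on smooth strongly convex problems in $\mathbb R^4$, with warm-started gradient descent as the inner solver, the distance to the solution can stay above a fixed multiple of any prescribed nonincreasing sequence in the unit ball of $\ell_2$. The condition numbers of these problems are bounded in terms of the penalty and the tolerance alone. The result is sharp. In particular, the worst-case number of outer iterations needed for accuracy $\epsilon$ on this class is $\Theta(\epsilon^{-2})$, against $O(\log(1/\epsilon))$ for the exact ADMM.

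Second, if every inner procedure allowed by the theory is admitted, the primal iterates need not converge. For a single LASSO problem and a single starting point, their possible sets of limit points are exactly the nonempty compact connected subsets of the solution set.

## 1 Introduction

Let $f,g:\mathbb R^n\to(-\infty,+\infty]$ be closed proper convex functions, and suppose that we wish to solve
$$\min_{x\in\mathbb R^n} f(x)+g(x). \tag{1}$$
Given a penalty $c>0$, an iteration of the ADMM takes $x^{k+1}$ to be the minimizer of
$$\Phi_k(x)=f(x)+\langle p^k,x\rangle+\tfrac c2\|x-z^k\|^2$$
and then sets
$$z^{k+1}=\arg\min_z\big\{g(z)-\langle p^k,z\rangle+\tfrac c2\|x^{k+1}-z\|^2\big\},\qquad p^{k+1}=p^k+c(x^{k+1}-z^{k+1}). \tag{2}$$

Eckstein and Yao [6] give several rules for stopping an iterative minimization of $\Phi_k$. This paper concerns the rule in their Algorithm 4.5.1, which adapts the augmented Lagrangian criterion of Eckstein and Silva [5]. It has a single tolerance $\sigma$ and records past errors in an auxiliary sequence $\{w^k\}$. They prove that all limit points of $\{x^k\}$ are optimal and, using a lemma of Alves and Svaiter [2], that $\{p^k\}$ converges.

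The exact ADMM has two further properties on problem (1). Its primal iterates converge, and the convergence is linear when $f$ is smooth and strongly convex [7]. It is natural to ask whether the relative-error method retains these properties, at least for some small universal value of $\sigma$.

Work on related methods gives positive answers under restrictions on the parameters. Zhao and Chen [13] prove linear dual convergence of the method of [5] under an error bound, provided that the penalty exceeds a threshold depending on $\sigma$ and on the modulus of the bound. Zhu, Liang, Yang and Toh [14] and Yang, Zhu, Liang and Toh [12] use the same type of criterion in proximal augmented Lagrangian methods. They obtain primal convergence and linear rates under an error bound and parameter conditions, and leave general primal convergence unsettled. Other relative-error versions of the ADMM appear in [1, 11], with sublinear complexity upper bounds in [1]. On the negative side, Davis and Yin [4] show that exact Douglas–Rachford splitting can converge arbitrarily slowly, using subspaces of an infinite-dimensional space.

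We show that both properties fail for every $c>0$ and $\sigma\in(0,1)$, and we determine how badly.

Section 4 treats the rate. For smooth strongly convex $f$, the distances from $z^k$ to the solution are square summable. Proposition 7 shows that, up to a constant, this is the only general restriction on the accuracy of the best iterate. The examples are four-dimensional, and their conditioning depends only on $c$ and $\sigma$. The inner solver is warm-started gradient descent with a constant stepsize.

Section 5 treats the iterates. Proposition 10 shows that their set of limit points can be any nonempty compact connected set of solutions of a suitable LASSO problem, including the whole solution set. Here the inner procedure is constructed for the purpose, within the model of [6]. This separates the two relative-error methods of [6], since the one derived from operator splitting always has convergent primal iterates [6, Proposition 12]. Both of our results describe worst cases, and we make no claim about typical instances.

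The two constructions share a mechanism. The convergence proof in [6] controls the sum of the squared errors in $(cz^k,p^k)$ and in $w^k$, but $w^k$ need not approach a solution. When it stays far away, a second-order subproblem error in the direction of $w^k-x^k$ can mask first-order errors in other directions. These errors can sustain an oscillation, at the expense of a slow decrease in the error of $w^k$.

Section 3 constructs the oscillation. It starts from the familiar spiraling of Douglas–Rachford iterates for two nearly parallel lines [3], and removes the damping by the classical device of parametric resonance [8]. The use of rotation to make relative errors accumulate goes back to an example of Solodov and Svaiter [10].

The following assumption is in force throughout.

**Assumption 1.** *We have $c>0$ and $\sigma\in(0,1)$, and there exist $x^*,p^*$ with $-p^*\in\partial f(x^*)$ and $p^*\in\partial g(x^*)$.*

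## 2 The Algorithm and Its Guarantees

### 2.1 Background and upper bounds

As in [6, Assumption 2], an *inner procedure* is a mapping $\mathcal F$ with the following property. For all $p,z,\bar x$, the pairs $(x^l,y^l)=\mathcal F(p,z,c,\bar x,l)$ satisfy $y^l\in\partial f(x^l)+p+c(x^l-z)$, and $y^l\to0$ as $l\to\infty$. For *warm-started gradient descent*, $x^l$ is the result of $l$ gradient steps on the subproblem, starting from $\bar x$.

---
**Algorithm 2.1.1** Relative-error ADMM [6, Algorithm 4.5.1 with $M=I$]

Choose $x^0,z^0,p^0,w^0\in\mathbb R^n$. For $k=0,1,\dots$:

1. For $l=1,2,\dots$, compute $(x^{k,l},y^{k,l})=\mathcal F(p^k,z^k,c,x^k,l)$ until
$$\tfrac2c\,|\langle w^k-x^{k,l},y^{k,l}\rangle|+\|y^{k,l}\|^2\le\sigma\|x^{k,l}-z^k\|^2. \tag{3}$$
2. Set $x^{k+1}=x^{k,l}$, $y^{k+1}=y^{k,l}$ and $w^{k+1}=w^k-cy^{k+1}$.
3. Compute $z^{k+1}$ and $p^{k+1}$ from (2).

---

The update of $w$ is printed in [6] with $y^k$. We use $y^{k+1}$, as the proofs there do. A *run* will mean an execution with infinitely many outer iterations. Define
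$$E_k=\|w^k-x^*\|^2+c^2\|z^k-x^*\|^2+\|p^k-p^*\|^2.$$

**Proposition 2** ([6, inequality (104) and Propositions 29, 30 and 32]). *Every run satisfies*
$$E_{k+1}\le E_k-c^2(1-\sigma)\|x^{k+1}-z^k\|^2. \tag{4}$$
*Moreover, $x^k-z^k\to0$ and $z^{k+1}-z^k\to0$, all limit points of $\{x^k\}$ solve (1), and $\{p^k\}$ converges.*

We will show that the following two consequences are best possible.

**Proposition 3.** *Every run has these properties.*

*(a) The sequences $\{x^k\}$ and $\{z^k\}$ have the same set of limit points, which is a nonempty compact connected set of solutions.*

*(b) If $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz, then $\sum_k\|z^k-x^*\|^2\le CE_0$, where $C$ depends only on $c,\sigma,m_f,L_f$.*

*Proof.* By (4), $\{z^k\}$ is bounded. A bounded sequence whose successive differences tend to zero has a connected set of limit points [9]. Together with Proposition 2, this gives (a).

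For $k\ge1$ we have $p^k\in\partial g(z^k)$. Strong convexity, the identity $\nabla f(z^k)+p^k=\nabla\Phi_k(z^k)$, and (3) give
$$m_f\|z^k-x^*\|\le\|\nabla f(z^k)+p^k\|\le(1+L_f+c)\|x^{k+1}-z^k\|. \tag{5}$$
Summing (4) now gives (b). $\square$

**Remark:** In case (b) we also have $\|p^k-p^*\|\le\|\nabla f(z^k)+p^k\|+L_f\|z^k-x^*\|$. For the exact ADMM, $w^k$ is constant and cancels from (4). Then (4) and (5) give linear convergence, at a rate depending only on $c,m_f,L_f$.

### 2.2 Two changes of variables

In all the constructions we divide $f,g,p,y$ by $c$ and put $\gamma=c^2$. The subproblems and (2) then have penalty $1$, and the criterion and auxiliary update become
$$2|\langle w^k-x^{k,l},y^{k,l}\rangle|+\gamma\|y^{k,l}\|^2\le\sigma\|x^{k,l}-z^k\|^2,\qquad w^{k+1}=w^k-\gamma y^{k+1}. \tag{6}$$
Propositions 7 and 10 are stated in the original units.

It is convenient to take $g$ to be the indicator function of a hyperplane through the origin. The algorithm and gradient descent are invariant under rotations, so the next lemma converts such examples into $\ell_1$-regularized ones.

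**Lemma 4.** *Let $\mathbf 1=(0,1,\dots,1)$, and let $f$ be differentiable and convex with $\min f=f(0)=0$. Take a run for $f$ and the indicator of $\{x:x_1=0\}$ in which $\|p^k\|\le1$ and $z^k\ge-\mathbf 1$ for all $k$. Adding $\mathbf 1$ to every $x^k,x^{k,l},z^k,p^k,w^k$ gives a run, with the same $y^{k,l}$, for the functions*
$$f(x-\mathbf 1)-\langle\mathbf 1,x\rangle\qquad\text{and}\qquad\|x\|_1 .$$
*The new problem has multiplier $\mathbf 1$ and solution set $\mathbf 1+\{x:x_1=0,\ x\ge-\mathbf 1,\ f(x)=0\}$.*

*Proof.* The subproblem gradients and (6) are unchanged. Since $z_1^{k+1}=0$ and $p^{k+1}$ is a multiple of the first coordinate vector, the hypotheses give $p^{k+1}+\mathbf 1\in\partial\|\cdot\|_1(z^{k+1}+\mathbf 1)$. This is the optimality condition in (2). Finally, the new objective is the sum of the nonnegative functions $f(x-\mathbf 1)$ and $\|x\|_1-\langle\mathbf 1,x\rangle$, and the stated set is where both vanish. $\square$

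## 3 An Undamped Oscillation of the Inexact ADMM

In this section we prescribe the number of inner iterations and ignore the error criterion. Fix $\theta\in(0,1/4]$ such that
$$6\gamma\theta^2<\sigma. \tag{7}$$
Given an integer $N$, we call a sequence indexed by $\mathbb Z$ *antiperiodic* if shifting its index by $N$ changes its sign.

### 3.1 A model recursion

Define
$$C(d)=\begin{pmatrix}1&d\\-1&1-2d\end{pmatrix},\qquad\text{so that}\quad\det C(d)=1-d.$$

**Lemma 5.** *There exist $N\ge2$, $h\in(0,1/2)$, an $N$-periodic sequence $d_k\in((1-\theta)h,h)$, and antiperiodic sequences $\xi_k,\nu_k$ of nonzero numbers such that*
$$(\xi_{k+1},\nu_{k+1})^\top=C(d_k)(\xi_k,\nu_k)^\top \tag{8}$$
*and the intervals $I_k=[\xi_k/\nu_k,\ \xi_{k+1}/\nu_k]$, $0\le k<N$, are pairwise disjoint.*

*Proof.* For any antiperiodic sequence $\phi$, set
$$\xi_k=\phi_{k-1}-\phi_k,\qquad\nu_k=2\phi_k-\phi_{k-1},\qquad d_k=\frac{2\phi_k-\phi_{k+1}-\phi_{k-1}}{\nu_k}.$$
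If no $\nu_k$ vanishes, these sequences satisfy (8). We take $\phi$ to be a sinusoid, corrected near its zeros.

Fix a smooth function $\vartheta$, supported in $(-3,3)$, with $\vartheta(t)=-t^2/2$ on $[-2,2]$. For an integer $J\ge2$, let
$$\Gamma_k=J^2\vartheta(k/J),\qquad\Gamma'_k=2\Gamma_k-\Gamma_{k+1}-\Gamma_{k-1}.$$
Then $|\Gamma_k'|\le\|\vartheta''\|_\infty$ for all $k$, and $\Gamma'_k=1$ for $|k|\le J$. For large even $N$, put $\omega=\pi/N$, $\Omega=2-2\cos\omega$ and $S_k=\sin(\omega(k+\frac12))$. Define
$$\phi_k=S_k+\omega\Omega\Gamma_k\qquad(-N/2\le k<N/2),$$
and extend $\phi$ antiperiodically. Note that $2S_k-S_{k+1}-S_{k-1}=\Omega S_k$.

For $|k|\le3J+1$, letting $N\to\infty$ with $J$ fixed gives
$$\frac{\xi_k}{\omega}\to-1,\qquad\frac{\nu_k}{\omega}\to k+\tfrac32,\qquad\frac{d_k}{\Omega}\to1+\frac{\Gamma'_k-1}{k+3/2}. \tag{9}$$
The last limit is within $(\|\vartheta''\|_\infty+1)/(J-\frac12)$ of $1$.

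For $3J+1<|k|\le N/2$, the sequences $\phi$ and $S$ agree at $k$ and $k\pm1$. There $|S_k|\ge\omega J$ and $|S_k-S_{k-1}|\le\omega$, so $\Omega/d_k=\nu_k/S_k$ is within $1/J$ of $1$.

Taking first $J$ and then $N$ large, we make $\Omega$ small and all the ratios $d_k/\Omega$ as close to $1$ as we like. Any $h$ slightly larger than $\max_kd_k$ then has the required properties.

The same estimates show that $\nu_k>0$ for $-1\le k\le N-2$. Since $d_k>0$, we get $\xi_{-1}<\xi_0<\dots<\xi_{N-1}$. Also $\xi_{N/2}=0$. As $I_{k+N}=I_k$, it suffices to arrange that for $-1\le k\le N-3$ the gap
$$\frac{\xi_{k+1}}{\nu_{k+1}}-\frac{\xi_{k+1}}{\nu_k}=\frac{\xi_{k+1}(2\xi_{k+1}-\xi_k)}{\nu_k\nu_{k+1}}$$
between $I_k$ and $I_{k+1}$ is positive.

The gap is positive if $\xi_{k+1}>0$. If $\xi_{k+1}<0$, we need $|\xi_k|<2|\xi_{k+1}|$. For $k\le3J$, this follows from (9). For $3J<k\le N/2-2$, it reads $\sin(\omega(j+1))<2\sin(\omega j)$ with $j=N/2-1-k\ge1$. This holds because $\sin(\omega(j+1))<\sin(\omega j)+\sin\omega$.

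Only the case $\xi_{k+1}=\xi_{N/2}=0$ remains. Decrease $\phi_{N/2}$ slightly, preserving antiperiodicity. Then $\xi_{N/2}$ becomes positive, and all the strict inequalities above persist. $\square$

### 3.2 Realizing the recursion with gradient steps

Let $L>1$ and $\alpha\in(0,\pi/2)$, and set
$$\mu=1/L,\qquad\rho=1/(L+1),\qquad q=1-\rho(1+\mu).$$
On $\mathbb R^2$, take $f_0(x)=\frac12(\mu x_1^2+Lx_2^2)$. Let $g$ be the indicator of the line $V$ spanned by $v=(\cos\alpha,\sin\alpha)$, and let $v^\perp=(-\sin\alpha,\cos\alpha)$. We consider iterates $z=\zeta v$ and $p=\psi v^\perp$, and write $s=z-p$.

After $i\ge1$ gradient steps of size $\rho$ from $x$, the inner iterate and its subproblem gradient are
$$\Big(q^ix_1+(1-q^i)\frac{s_1}{1+\mu},\ \rho s_2\Big)\qquad\text{and}\qquad\Big(q^i\big((1+\mu)x_1-s_1\big),\ 0\Big). \tag{10}$$
An outer iteration with $l$ inner steps therefore acts linearly on the *state* $u=(x_1,\zeta,\psi)$. With $m=1-q^l$, it is given by
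$$x^+=\Big((1-m)x_1+\frac{ms_1}{1+\mu},\ \rho s_2\Big),\qquad\zeta^+=\langle x^+,v\rangle,\qquad\psi^+=\psi+\langle x^+,v^\perp\rangle. \tag{11}$$
Increasing $x_1^+$ by $1$ would change the new state by $e=(1,\cos\alpha,-\sin\alpha)$.

Given $N$-periodic step counts $l_k$, let $A$ be the matrix mapping the state at time $0$ to the state at time $N$.

**Lemma 6.** *There exist arbitrarily large $L$, together with $\alpha$ and $N$-periodic even integers $l_k\ge4$, for which this iteration has an antiperiodic orbit $(X^k,Z^k,P^k)$ with the following properties. Here $U$ is its state at time $0$, its inner iterates and gradients are $X^{k,i}$ and $(Y^{k,i},0)$, and $Y^{k+1}=Y^{k,l_k}$.*

*(a) The eigenvalue $-1$ of $A$ is simple, and the other eigenvalues have modulus less than $1$. The linear functional $\lambda$ with $\lambda A=-\lambda$ and $\lambda(U)=1$ satisfies $\lambda(e)\ne0$.*

*(b) For all $k$, we have $Z^k\ne0$ and $|Y^{k+1}|<2\theta\|X^{k+1}-Z^k\|$.*

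*(c) The vectors $X^{k,i}$, for $0\le k<N$ and $1\le i\le l_k$, are nonzero and span distinct lines. The vector $X^\circ=X^{N-1,\,l_{N-1}-1}$ has $X_1^\circ\neq0$.*

*Proof.* We first regard $m_0,\dots,m_{N-1},\alpha,\mu,\rho$ as independent parameters in (11), and study the limiting case $\mu=\rho=0$.

In that case, (11) maps all states into the plane $\zeta=x_1\cos\alpha$. On this plane, use the coordinates $\xi=x_1$ and $\nu=\psi/\sin\alpha-x_1$. Then
$$s_1=\xi+\nu\sin^2\alpha,\qquad s_2=-\nu\sin\alpha\cos\alpha,$$
and (11) becomes multiplication by $C(m\sin^2\alpha)$. With $\sin^2\alpha=h$ and $m_k=d_k/h$, Lemma 5 thus supplies an antiperiodic *limiting orbit*. The eigenvalues of the corresponding matrix $A$ are $-1$, $-\prod_k(1-d_k)$ and $0$.

In the coordinates $(\xi,\nu)$, the vector $e$ is $(1,-2)$. Hence $\lambda(e)=0$ exactly when $(1,-2)$ spans the eigenline for $-\prod_k(1-d_k)$. The matrix $C(d_0)$ maps that eigenline to the corresponding one for the period starting at time $1$. But $C(d_0)(1,-2)^\top=(1-2d_0,\,4d_0-3)^\top$ is not parallel to $(1,-2)^\top$. After shifting time by one step if necessary, we therefore have $\lambda(e)\neq0$.

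Along the limiting orbit, $\zeta^k=\xi_k\cos\alpha\ne0$. Evaluating the gradient formula in (10) with $q^{l_k}$ replaced by $1-m_k$ gives $|Y^{k+1}|=(1-m_k)h|\nu_k|$, while
$$\|X^{k+1}-Z^k\|\ge|\zeta^{k+1}-\zeta^k|=m_kh|\nu_k|\cos\alpha.$$
Since $1-m_k<\theta$, $m_k>3/4$ and $\cos\alpha>1/\sqrt2$, the limiting orbit satisfies (b).

Next we find actual parameters, arbitrarily near the limiting ones, for which $-1$ is still an eigenvalue. Let
$$F(d)=\det\big(I+C(d_{N-1})\cdots C(d_0)\big)=1+\operatorname{tr}\big(C(d_{N-1})\cdots C(d_0)\big)+\prod_k(1-d_k).$$
This polynomial is affine in each variable, so it is harmonic. It vanishes at the vector $d$ of Lemma 5, and $F(0)=4$. By the maximum principle, it takes both signs in every neighborhood of $d$.

The polynomial $t\mapsto F(td)$ is nonzero, so we may choose $t_0<1$, as close to $1$ as we like, with $F(t_0d)\ne0$. We may then choose $d'$, as close to $d$ as we like, such that $F(d')$ and $F(t_0d')$ have opposite signs.

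As $L\to\infty$, we have $\mu,\rho\to0$ and $q\to1$. We can therefore choose even integers $l_k\to\infty$ with $1-q^{l_k}\to d'_k/h$. For $\sin^2\alpha=th$, the determinant $\det(I+A)$ then tends to $F(td')$. For large $L$, the intermediate value theorem gives $t\in(t_0,1)$ at which this determinant vanishes.

Since $-1$ is a simple eigenvalue of the limiting matrix, the resulting antiperiodic orbit, suitably normalized, is as close as we like to the limiting orbit. Properties (a) and (b) follow by continuity.

For (c), continuity gives $s_2^k\ne0$ and $(1+\mu)X_1^k\neq s_1^k$. The number
$$-\rho\sin\alpha\cos\alpha\;X_1^{k,i}/X_2^{k,i}=-\sin\alpha\cos\alpha\;X_1^{k,i}/s_2^k$$
depends only on the line through $X^{k,i}$. By (10), it is strictly monotone in $i$. Because $X_1^{k,i}$ lies between $X_1^k$ and $X_1^{k+1}$, it belongs to an arbitrarily small neighborhood of $I_k$. These intervals are disjoint, so the lines are distinct. Finally, $X_1^\circ=X_1^N+O(\rho)$ is close to $\xi_N\ne0$. $\square$

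We fix such an orbit for the rest of the paper, with $L\ge10$ and $\gamma(L-\mu)>1$. It depends only on $c$ and $\sigma$.

## 4 Slow Convergence with Gradient Descent as the Inner Solver

**Proposition 7.** *There are constants $L\ge10$ and $\kappa>0$, depending only on $c$ and $\sigma$, with the following property. Let $b_0\ge b_1\ge\dots\ge0$ satisfy $\sum_kb_k^2\le1$, and let $g=c\|\cdot\|_1$ on $\mathbb R^4$. Then there exist $f\in C^2(\mathbb R^4)$ with*
$$\frac{c}{2L}\,I\preceq\nabla^2f\preceq c\Big(L+\frac1L\Big)I \tag{12}$$
*and a starting point with $E_0\le1$ such that Algorithm 2.1.1, using warm-started gradient descent with stepsize $1/(cL+c)$, produces a run with*
$$\min\{\|x^k-x^*\|,\ \|z^k-x^*\|\}\ge\kappa b_k\qquad\text{for all }k\ge0.$$

The product of this stepsize and the Lipschitz constant of $\nabla\Phi_k$ is less than $1.01$. Gradient descent thus converges linearly on every subproblem and is a valid inner procedure.

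The proof has three parts. We first damp the orbit of Lemma 6 at a prescribed rate. We then add two coordinates and define $f$. Finally, we check that (6) stops the inner loop after exactly $l_k$ steps.

The construction uses a small parameter $\delta>0$. In this section, the constants in $O(\cdot)$ and the required smallness of $\delta$ depend only on $c$ and $\sigma$. In particular, they do not depend on $\{b_k\}$ or on the iteration index.

### 4.1 Controlling the amplitude

For $t>0$, define
$$T(t)=1+\frac1t+\sum_{j\ge0}\frac{b_j^3}{b_j^3+t^3},\qquad\eta(t)=\frac{\delta t}{T(t/\delta)}.$$
The function $T$ is continuously differentiable, with $0\le-tT'(t)\le3T(t)$. Also $\int_0^\infty t\min\{1,b^3/t^3\}\,dt=\frac32b^2$. Hence
$$T(t)\le8T(2t),\qquad\int_0^1tT(t)\,dt\le3,\qquad T(t)\ge\frac{j+1}2\ \text{ if }t\le b_j, \tag{13}$$
and
$$0<\eta(t)\le\delta t,\qquad0\le\eta'(t)\le\frac{4\delta}{T(t/\delta)}\le4\delta. \tag{14}$$

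We call iterations $jN,\dots,jN+N-1$ *block $j$*. If a block starts from state $u$, its next-to-last inner iterate has first coordinate $X_1^\circ\tau(u)$, where $\tau$ is a linear functional with $\tau(U)=1$. Set $\Lambda=-X_1^\circ/(\rho\lambda(e))$.

Define the *damped orbit* as follows. It starts from $\delta(X^0,Z^0,P^0)$ and follows the iteration of Section 3.2, with one change. Write the state at time $jN$ as $(-1)^ju_j$, and put $\eta_j=\eta(\tau(u_j))$. At the next-to-last inner iterate of block $j$, add
$$(-1)^j\Lambda\eta_j/X_1^\circ \tag{15}$$
to the first component of the gradient. The last gradient step of the block then gives
$$u_{j+1}=-Au_j-\eta_je',\qquad\text{where }e'=e/\lambda(e). \tag{16}$$
The *amplitudes* $a_j=\lambda(u_j)$ thus satisfy $a_0=\delta$ and $a_{j+1}=a_j-\eta_j$.

We also need the sequence $W^k=\frac\gamma2\sum_{i=k+1}^{k+N}Y^i$. It is antiperiodic and satisfies $W^{k+1}=W^k-\gamma Y^{k+1}$.

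**Lemma 8.** *For small $\delta$, the damped orbit is well defined and has the following properties.*

*(a) In block $j$, each outer iterate, inner iterate and gradient equals $a_j$ times its counterpart in Lemma 6, up to an error $O(\delta a_j)$. Moreover, $(1-2\delta)a_j\le a_{j+1}<a_j$.*

*(b) We have $\sum_ja_j^2\le96\delta$, and $a_j\ge\delta b_j/2$ for all $j$.*

*(c) For $k$ in block $j$, the series $\gamma\sum_{i>k}y_1^i$ converges, and its sum is $a_j(W^k+O(\delta))$.*

*Proof.* (a) Write $u_j=a_jU+\tilde u_j$ with $\tilde u_j\in\ker\lambda$. Give $\ker\lambda$ a norm in which $A$ has norm $\bar q<1$, and let $C_0=\|e'-U\|$. By (16),
$$\|\tilde u_{j+1}\|\le\bar q\|\tilde u_j\|+C_0\eta_j. \tag{17}$$
We show by induction that $a_j>0$ and $\|\tilde u_j\|\le C_1\delta a_j$, where $C_1=4C_0/(1-\bar q)$. This is true for $j=0$. If it is true for $j$ and $\delta$ is small, then
$$a_j/2\le\tau(u_j)\le2a_j. \tag{18}$$
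Thus $\eta_j$ is defined and $0<\eta_j\le2\delta a_j$. If also $\delta\le(1-\bar q)/4$, then (17) gives
$$\|\tilde u_{j+1}\|\le\tfrac{1+\bar q}2\,C_1\delta a_j\le C_1\delta a_{j+1}.$$
This completes the induction. The quantities computed in block $j$ are fixed linear functions of $(-1)^j(u_j,\eta_j)$, so (a) follows.

(b) Put $\bar a_j=a_j/\delta$. By (13), (14) and (18),
$$\frac{\delta\bar a_j}{16T(\bar a_j)}\le\bar a_j-\bar a_{j+1}\le\frac{16\delta\bar a_j}{T(\bar a_j)}. \tag{19}$$
On $[\bar a_{j+1},\bar a_j]$ we have $tT(t)\ge\frac12\bar a_jT(\bar a_j)$. The left inequality in (19) therefore gives
$$\bar a_j^2\le\frac{32}\delta\int_{\bar a_{j+1}}^{\bar a_j}tT(t)\,dt.$$
Summing over $j$ and using (13) proves the first claim.

For the second, suppose that $\bar a_j<b_j$. Since $\bar a_0=1\ge b_j$, there is a last index $i<j$ with $\bar a_i\ge b_j$. Then $\bar a_{i+1}\ge(1-2\delta)b_j$, and $T(\bar a_n)\ge(j+1)/2$ for all $n>i$. For $\delta\le1/68$, the right inequality in (19) yields
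$$\bar a_j\ge(1-2\delta)\Big(1-\frac{32\delta}{j+1}\Big)^jb_j\ge(1-34\delta)b_j\ge b_j/2.$$

(c) By (b), $a_j\downarrow0$, so $\sum_{i\ge j}\eta_i=a_j$. Then (17) gives $\sum_{i\ge j}\|\tilde u_i\|=O(a_j)$. It follows that the series
$$\hat u=\sum_{i\ge j}(-1)^{i-j}u_i,\qquad\hat\eta=\sum_{i\ge j}(-1)^{i-j}\eta_i$$
converge. Pairing consecutive terms and using (14), we obtain
$$|\hat\eta|\le4\delta\sum_{i\ge j}|\tau(u_i)-\tau(u_{i+1})|=O(\delta a_j).$$
The alternating sum of (16) is $(I-A)\hat u=u_j+\hat\eta e'$. Since $I-A$ is invertible and $(I-A)U=2U$, we get $\hat u=a_j(U/2+O(\delta))$.

The sum of $y_1^{k+1}$ over block $i$ has the form $(-1)^i\ell(u_i,\eta_i)$, where $\ell$ is linear and $\ell(U,0)=2W^0/\gamma$. The individual terms tend to zero, so we may sum by blocks:
$$\gamma\sum_{i>jN}y_1^i=(-1)^j\gamma\,\ell(\hat u,\hat\eta)=a_j\big(W^{jN}+O(\delta)\big).$$
For the other $k$ in block $j$, use (a) and the recursion for $W^k$. $\square$

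### 4.2 Constructing the objective

For $1\le i\le l_k$, define
$$Q_{k,i}=2(W^k-X_1^{k,i})Y^{k,i},\qquad R_{k,i}=\|X^{k,i}-Z^k\|.$$
These numbers are $N$-periodic in $k$. Choose $B>\max_{k,i}\big(|Q_{k,i}|+\sigma R_{k,i}^2\big)$, and set
$$\beta_{k,i}=(l_k-1-i)B\quad(1\le i<l_k),\qquad\beta_{k,l_k}=-Q_{k,l_k},\qquad\beta_{k,0}=\beta_{k-1,l_{k-1}}.$$
Since $l_k\ge4$ and $|\beta_{k,0}|<B$, we have
$$|\beta_{k,i}-\beta_{k,i-1}|\ge B\quad(1\le i<l_k),\qquad\beta_{k,l_k}-\beta_{k,l_k-1}=-Q_{k,l_k}. \tag{20}$$

By Lemma 6(c), the lines in $\mathbb R^4$ through the points $(X^{k,i},0,0)$, for $0\le k<N$ and $1\le i\le l_k$, are distinct. Choose smooth, even functions $\chi_{k,i}$ on $\mathbb R^4\setminus\{0\}$, homogeneous of degree $0$ and with disjoint supports, such that each equals $1$ on a conic neighborhood of its line. Let $\chi_\circ$ be the one associated with $X^\circ$. We choose its support to avoid $\{x_1=0\}$.

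Let $\chi$ be a smooth function, supported in the unit ball, that equals $1$ on the ball of radius $1/2$. Put $n(i)=3$ for even $i$ and $n(i)=4$ for odd $i$. For a radius $r\in(0,\rho)$, define
$$f(x)=f_0(x_1,x_2)+\tfrac L2(x_3^2+x_4^2)+\chi(x/r)\big(f_1(x)+f_2(x)\big),$$
where $f_1(0)=f_2(0)=0$ and, for $x\ne0$,
$$f_1(x)=\sum_{k=0}^{N-1}\sum_{i=1}^{l_k}\beta_{k,i}\,\chi_{k,i}(x)\,x_{n(i)}\,\frac{x_1^2+x_2^2}{\|X^{k,i}\|^2},\qquad f_2(x)=\Lambda\chi_\circ(x)\int_0^{|x_1/X_1^\circ|}\eta(t)\,dt.$$

The function $f_1$ is homogeneous of degree $3$ and smooth away from the origin. Its derivatives of order $j\le2$ are therefore $O(\|x\|^{3-j})$. By (14), those of $f_2$ are $O(\delta\|x\|^{2-j})$. They are also $o(\|x\|^{2-j})$ at the origin, because $T(t)\to\infty$ as $t\downarrow0$.

Hence $f$ is $C^2$, with $f(0)=0$ and $\nabla f(0)=0$, and its Hessian differs from $\operatorname{diag}(\mu,L,L,L)$ by $O(r+\delta)$ everywhere. We fix $r$ so small that this difference has norm at most $\mu/2$ for all small $\delta$. In the original units, this gives (12).

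### 4.3 Verifying the error criterion

*Proof of Proposition 7.* Take $f$ as above, and for now let $g$ be the indicator of $V\times\mathbb R^2$. Start from the initial point of the damped orbit, with third and fourth coordinates zero, and from
$$w^0=\Big(\gamma\sum_{i\ge1}y_1^i,\ 0,\ \tfrac12,\ \tfrac12\Big),$$
where the $y_1^i$ belong to the damped orbit.

We first compute the iterates obtained by taking $l_k$ gradient steps in iteration $k$. Write $x^{k,0}=x^k$ and $X^{k,0}=X^k$. For $k$ in block $j$, define from the damped orbit
$$G_{k,i}=\beta_{k,i}\,\frac{(x_1^{k,i})^2+(x_2^{k,i})^2}{\|X^{k,i}\|^2}=a_j^2\big(\beta_{k,i}+O(\delta)\big).$$
We claim that the first two coordinates follow the damped orbit, and that the last two coordinates of $x^k,z^k,p^k$ vanish. We also claim that, for $1\le i\le l_k$, the components of $x^{k,i}$ and $y^{k,i}$ in the last two coordinates are
$$-\rho G_{k,i-1}\mathbf e_{n(i-1)}\qquad\text{and}\qquad G_{k,i}\mathbf e_{n(i)}-G_{k,i-1}\mathbf e_{n(i-1)}, \tag{21}$$
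respectively. Here $\mathbf e_3,\mathbf e_4$ are coordinate vectors.

We argue by induction over the gradient steps. Suppose that $x^{k,i}$ is as claimed. By Lemma 8(a), it equals $a_j\big((X^{k,i},0,0)+O(\delta)\big)$. For small $\delta$, the cutoff associated with its line and the cutoff $\chi(\cdot/r)$ are both identically $1$ near this point, and all other cutoffs vanish there.

The coordinate $n(i)$ of $x^{k,i}$ is zero, so $\nabla f_1(x^{k,i})=G_{k,i}\mathbf e_{n(i)}$. Thus $f_1$ does not affect the first two coordinates. The gradient of $f_2$ vanishes except at the next-to-last inner iterate of a block, where it contributes exactly (15) to the first coordinate.

In the last two coordinates, the subproblem gradient is $(L+1)x+G_{k,i}\mathbf e_{n(i)}$. This gives the second formula in (21). Since $\rho(L+1)=1$, the next gradient step gives the first formula for $i+1$. Finally, $G_{k,l_k-1}=0$, so the last two coordinates of $x^{k+1}$ vanish, and hence so do those of $z^{k+1}$ and $p^{k+1}$. As $n(l_k)=n(0)$, the induction continues into the next outer iteration. This proves the claims.

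Lemma 8 now gives $w_1^k=a_j(W^k+O(\delta))$ and
$$w_3^k=\tfrac12-\gamma\sum_{i<k}G_{i,l_i}=\tfrac12+O(\delta),\qquad w_2^k=0,\qquad w_4^k=\tfrac12.$$
Using (21) and $y_2^{k,i}=0$, we find that the three quantities in (6) are
$$\begin{aligned}
2\langle w^k-x^{k,i},y^{k,i}\rangle&=a_j^2\big(Q_{k,i}+\beta_{k,i}-\beta_{k,i-1}+O(\delta)\big),\\
\|y^{k,i}\|^2&=a_j^2\big((Y^{k,i})^2+O(\delta)\big),\\
\|x^{k,i}-z^k\|^2&=a_j^2\big(R_{k,i}^2+O(\delta)\big).
\end{aligned}$$
For $i<l_k$, (20) gives
$$|Q_{k,i}+\beta_{k,i}-\beta_{k,i-1}|\ge B-|Q_{k,i}|>\sigma R_{k,i}^2.$$
For $i=l_k$, the expression on the left is zero, while $\gamma(Y^{k,i})^2<\sigma R_{k,i}^2$ by Lemma 6(b) and (7).

By periodicity, these are finitely many strict inequalities. For small $\delta$, the criterion therefore rejects every $i<l_k$ and accepts $i=l_k$. The sequence we have computed is thus the run of Algorithm 2.1.1.

All $X^k$ and $Z^k$ are nonzero. For $k$ in block $j$, both $\|x^k\|$ and $\|z^k\|$ are therefore at least a fixed positive multiple of $a_j$, and $a_j\ge\delta b_j/2\ge\delta b_k/2$. The solution is $x^*=0$, with $p^*=0$, and $E_0=\frac12+O(\delta^2)\le1$. Since $z^k$ and $p^k$ are $O(\delta)$, Lemma 4 applies after a rotation of the first two coordinates. Fixing $\delta$ and returning to the original units completes the proof. $\square$

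**Corollary 9.** *Consider the runs with $g$ and the inner solver as in Proposition 7, with $f\in C^2(\mathbb R^4)$ satisfying (12), and with $E_0\le1$. Over these runs, the worst-case value of the first index $k$ with $\|z^k-x^*\|\le\epsilon$ is $\Theta(\epsilon^{-2})$ as $\epsilon\downarrow0$.*

*Proof.* Proposition 3(b) gives the upper bound. For the lower bound, take any positive integer $K<\kappa^2/\epsilon^2$. Apply Proposition 7 with $b_k=K^{-1/2}$ for $k<K$ and $b_k=0$ otherwise. $\square$

**Remark:** The slow behavior can also last forever on a single problem. Taking $b_k$ proportional to $1/(\sqrt{k+2}\,\log(k+2))$ gives a run whose error is not $O(k^{-1/2-\varepsilon})$ for any $\varepsilon>0$.

**Remark:** Initializing $w$ equal to $x$ does not prevent these runs. In the coordinates of the proof, we can prepend an iteration that starts from $x^{-1}=w^{-1}=(t,0,\frac12,\frac12)$.

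To do so, choose $z^{-1}-p^{-1}$ so that one gradient step gives $\hat x=(x_1^0,\rho,0,0)$, and take $p^{-1}=z^0+p^0-\hat x$. The function $f$ is quadratic near both $x^{-1}$ and $\hat x$. The gradient at $\hat x$ is therefore $-(L-\mu)(x_1^0-t)\mathbf e_1$. Since $\gamma(L-\mu)\ne1$, some $t=O(\delta)$ produces the required $w^0$.

The left side of (6) is then $O(\delta^2)$, whereas $\|\hat x-z^{-1}\|\ge1-2\rho-O(\delta)$, so $\hat x$ is accepted. In the next iteration, $G_{0,0}$ is replaced by $0$. The first inner iterate is still rejected, and all later outer iterates are unchanged.

## 5 Nonconvergence of the Primal Iterates

We now prove a converse to Proposition 3(a). The oscillation will have amplitude of order $1/k$. Its residuals are then square summable, as (4) requires, but not summable. The errors they permit can therefore carry the iterates an infinite distance along the solution set.

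**Proposition 10.** *For every $c>0$, $\sigma\in(0,1)$ and integer $d\ge1$, there exist a LASSO problem in $\mathbb R^{d+4}$, whose solution set is a $d$-dimensional simplex, and a starting point with $x^0=z^0=w^0$, with the following property. For every nonempty compact connected set $K$ of solutions, some inner procedure $\mathcal F$ produces a run of Algorithm 2.1.1 in which $\{x^k\}$ and $\{z^k\}$ have exactly $K$ as their set of limit points.*

*Proof.* Write the variable as $(x_1,x_2,x_3,t)$ with $t\in\mathbb R^{d+1}$. Let
$$f=f_0(x_1,x_2)+\tfrac12x_3^2+\tfrac12\Big(\sum_it_i\Big)^2,$$
and let $g$ be the indicator of $V\times\mathbb R^{d+2}$. We will apply Lemma 4 after rotating the first two coordinates. The vector $\mathbf 1$ lies in the range of $\nabla^2f$, so the resulting smooth term is a least-squares function up to an additive constant. We thus obtain a LASSO problem, with solution set $\mathbf 1+(\{0\}^3\times\Delta)$, where
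$$\Delta=\Big\{t:\sum_it_i=0,\ t_i\ge-1\text{ for all }i\Big\}.$$
We identify $K$ with a subset of $\Delta$. In all coordinates after the first two, we keep $p^k=0$ and $z^k=x^k$, which is consistent with (2).

*The first two coordinates.* Let $a_k=1/(k+k_0)$ with $k_0$ large. In these coordinates, set $x^0=w^0=z^0$ and
$$z^k=a_kZ^k,\qquad p^k=a_kP^k,\qquad x^{k+1}=z^{k+1}+p^{k+1}-p^k.$$
These vectors satisfy (2), because $z^k\in V$ and $p^k\perp V$. Since $a_{k+1}-a_k=O(a_k^2)$, we have
$$x^{k+1}=a_kX^{k+1}+O(a_k^2),\qquad y^{k+1}=a_k(Y^{k+1},0)+O(a_k^2). \tag{22}$$

Let $r_k$ be the norm of $x^{k+1}-z^k$ in these two coordinates, and put
$$\epsilon_k=\tfrac12\theta a_k\min_i\|X^{i+1}-Z^i\|>0.$$
For large $k_0$, Lemma 6(b) and (22) give
$$\|(y_1^{k+1},y_2^{k+1})\|\le2\theta r_k,\qquad\epsilon_k\le\min\{\theta r_k,1\},\qquad a_k\|(Z^k,P^k)\|\le1. \tag{23}$$
We also choose $k_0$ so that the numbers $a_k\|(Z^k,P^k)\|$ are distinct. This excludes only countably many real values of $k_0$.

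*The coordinates $t$.* Fix a point of $K$. Since $K$ is compact and connected, for each $j\ge1$ there is a finite chain in $K$ that starts and ends at this point, has links of length at most $1/j$, and comes within $1/j$ of every point of $K$. Join $0$ to the fixed point, and then follow these chains in succession. This gives a polygonal path in $\Delta$.

Start from $t^0=0$, and at iteration $k$ advance along the path by $\epsilon_k$, or to the next vertex if that is nearer. Because $\sum_k\epsilon_k=\infty$, every vertex is reached. The set of limit points of $\{t^k\}$ is therefore $K$. In these coordinates, $y^{k+1}=t^{k+1}-t^k$ and $w^k=-\gamma t^k$.

*The inner product so far.* Let a prime denote omission of the third coordinate, and put
$$H_k=\langle w'^k-x'^{k+1},y'^{k+1}\rangle.$$
We claim that there is a constant $C$, independent of $K$, such that
$$|H_k|\le C\epsilon_k,\qquad\Big|\sum_{i\le k}H_i\Big|\le C\qquad\text{for all }k. \tag{24}$$
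The partial sums of the antiperiodic sequence $\{Y^k\}$ are bounded, so (22) and summation by parts show that $\{w'^k\}$ is bounded. The sequence $\{x'^k\}$ is also bounded, and $\|y'^{k+1}\|=O(\epsilon_k)$. This gives the first estimate.

For the second, the first two coordinates contribute $O(\epsilon_k^2)$ to $\langle x'^{k+1},y'^{k+1}\rangle$. Expanding squares in the other terms gives
$$H_k=\frac{\|w'^k\|^2-\|w'^{k+1}\|^2}{2\gamma}-\frac{\|t^{k+1}\|^2-\|t^k\|^2}2+O(\epsilon_k^2).$$
The first two terms telescope and $\sum_k\epsilon_k^2<\infty$, so (24) holds.

*The third coordinate.* Set $x_3^0=z_3^0=w_3^0=D$, where $D$ is large and independent of $K$. Choosing the error $y_3^{k+1}$ determines $x_3^{k+1}=(x_3^k+y_3^{k+1})/2$. We show by induction that it can be chosen so that
$$|y_3^{k+1}|\le\epsilon_k,\qquad(w_3^k-x_3^{k+1})\,y_3^{k+1}=-H_k,\qquad w_3^{k+1}\ge0.9D. \tag{25}$$

Suppose that (25) holds for all earlier indices. Then $-1\le x_3^k\le D$ and $w_3^k\ge0.9D$. For every $y_3^{k+1}\in[-\epsilon_k,\epsilon_k]$, we have
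$$w_3^k-x_3^{k+1}\ge0.9D-(D+1)/2\ge D/3.$$
If $D\ge3C$, then (24) and the intermediate value theorem give a choice satisfying the first two conditions in (25).

For the last condition, note that
$$x_3^{i+1}=2^{-i-1}D+\sum_{j=0}^i2^{\,j-i-1}y_3^{j+1}.$$
Young's convolution inequality gives $\sum_{i\le k}|x_3^{i+1}y_3^{i+1}|\le D+\sum_i\epsilon_i^2$. Also, for $i\le k$,
$$(w_3^{i+1})^2\ge(w_3^i)^2-2\gamma w_3^iy_3^{i+1}=(w_3^i)^2-2\gamma\big(x_3^{i+1}y_3^{i+1}-H_i\big).$$
Summing and using (24), we obtain, for large $D$,
$$(w_3^{k+1})^2\ge D^2-2\gamma\Big(D+\sum_i\epsilon_i^2+C\Big)\ge(0.9D)^2.$$
As $w_3^{k+1}\ge0.9D-\gamma>0$, the induction is complete. Since $y_3^k\to0$, we also have $x_3^k\to0$.

*Conclusion.* By (25), $\langle w^k-x^{k+1},y^{k+1}\rangle=0$. By (23) and (7),
$$\gamma\|y^{k+1}\|^2\le\gamma(4\theta^2r_k^2+2\epsilon_k^2)\le6\gamma\theta^2r_k^2\le\sigma\|x^{k+1}-z^k\|^2.$$
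Thus (6) holds at every iteration.

The pairs $(p^k,z^k)$ are distinct, so we may define $\mathcal F(p^k,z^k,c,x^k,1)=(x^{k+1},y^{k+1})$. For all other arguments, including every $l\ge2$, let $\mathcal F$ return the exact subproblem solution and a zero gradient. This is an inner procedure, and it generates the run just constructed.

The limit points of $\{x^k\}$ and of $\{z^k\}$ form the set $\{0\}^3\times K$. The hypotheses of Lemma 4 follow from (23), $x_3^k\ge-1$ and $t^k\in\Delta$. That lemma completes the proof. $\square$

**Remark:** The same proof shows that the primal iterates of the proximal augmented Lagrangian method of [12, Algorithm 1] can fail to converge, for every positive tolerance. With unit penalty, unit proximal parameter and identity preconditioner, its criterion is (6) with $\gamma=1$ and right side $\sigma(\|p^{k+1}-p^k\|^2+\|x^{k+1}-x^k\|^2)$.

Apply that method to minimizing $\frac12x_3^2$ over $(x_1,x_3,t)$ subject to $\alpha x_1=0$, where now $\alpha=2\sin(\pi/(2N))<2\theta$. The recursions for $x_3$ and $t$ are as above. The remaining ones are
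$$p^{k+1}=p^k+\alpha x_1^{k+1},\qquad y_1^{k+1}=\alpha p^{k+1}+x_1^{k+1}-x_1^k.$$
They have the antiperiodic solution
$$P^k=\sin(k\pi/N),\qquad X^k=(P^k-P^{k-1})/\alpha,\qquad Y^{k+1}=\alpha(P^{k+1}-P^k).$$
Its residual $\|(P^{k+1}-P^k,\,X^{k+1}-X^k)\|$ is positive and at least $|Y^{k+1}|/\alpha$. Setting $p^k=a_kP^k$ and $x_1^0=a_0X^0$ therefore gives the analogues of (22) and (23), and the construction of $t^k$ and $x_3^k$ is unchanged.
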